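# OPTIMAL STRATEGIES OF A TWO-STAGE BANDIT PROBLEM WITH MANY IDENTICAL ARMS

Claude

*Autonomous unpublished manuscript*

Key Words: many-armed Bernoulli bandit; two-stage decision; optimal strategy; equal allocation.

## ABSTRACT

Yue (1) confirmed a conjecture of Pearson (2) by showing that equal allocation to two identical Bernoulli arms wastes one first-stage observation. We solve the two-stage problem to first order for any number $k$ of arms with a common $Beta(\alpha,\beta)$ prior, as the number $N$ of patients grows. Equal allocation among a best chosen number of arms is asymptotically optimal if and only if $k=o(N^{\beta/(\beta+2)})$. From this threshold on, the optimal sample sizes have a limiting distribution with a bounded density, and allowing only $q$ different sizes increases the regret by a fraction of exact order $q^{-2}$. The factor lost by equal allocation is unbounded as $\beta\to0$. If $\beta<1$ and both $k$ and $N$ are large, an optimal strategy never gives two sampled arms the same number of observations.

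## 1. INTRODUCTION AND NOTATION

In a two-stage bandit, $N$ patients are to be treated and $k$ treatments (or "arms") are available. The number of first-stage patients on each arm is fixed in advance. After their responses are seen, all remaining patients receive the arm that looks best. If the arms have the same prior, it seems natural to decide how many of them to test and to test those equally.

For two identical Bernoulli arms, Pearson (2) conjectured that equal allocation is never optimal. Yue (1) proved this for beta priors and identified the reason: an observation that can at best produce a tie has no value. His improvement concerns a single patient, while the first stage has size of order $\sqrt N$. It is therefore invisible in the first-order theory of Cheng, Su and Berry (3) and Stallard et al. (4), where identical arms receive asymptotically equal samples.

Bandits with many arms have mostly been studied under sequential sampling. For infinitely many arms with uniform priors, the lower bound $\sqrt{2N}$ of Berry et al. (5) on the expected number of failures was attained by Bonald and Proutière (6). See also Carpentier and Valko (7) and Bayati et al. (8). For samples fixed in advance, Frazier and Powell (9) showed that it can be better to ignore some identical alternatives than to spread the budget over all of them. We know of no earlier result showing that the identical arms which are tested need substantially different sample sizes.

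Our goal is to find the optimal two-stage strategy, to first order, for every number of identical Bernoulli arms. Below $k\asymp N^{\beta/(\beta+2)}$, equal allocation is asymptotically optimal (Theorem 1). From that point on, Yue's ties change the leading term of the regret. The optimal sample sizes then converge in distribution to the unique solution of a convex problem (Theorem 2). This solution has a density, so no fixed number of sample sizes is enough (Theorem 3), and equal allocation can lose an arbitrarily large factor (Theorem 4). These three results depend only on the tail of the prior (Theorem 5). We also prove a pairwise form of Pearson's conjecture (Theorem 6).

The proofs rest on the one-armed case, which is treated in Section 2. Sections 3 and 4 deal with few and with many arms, and Section 5 returns to Pearson's conjecture. We now fix the notation.

Let $2\le k\le\infty$, and let the success probabilities $\theta_i$ be independent $Beta(\alpha,\beta)$ variables. We work with the failure probabilities $y_i=1-\theta_i$. Put
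$$s=\alpha+\beta,\qquad \mu=\beta/s,\qquad A=\Gamma(s)/\Gamma(\alpha).$$
Then $y_i$ has mean $\mu$ and density $f(y)=Ay^{\beta-1}(1-y)^{\alpha-1}/\Gamma(\beta)$.

A strategy $\tau=(K_1,K_2,\ldots)$ gives $K_i\ge0$ first-stage patients to arm $i$, with $T=\sum K_i\le N$. Arm $i$ is *sampled* if $K_i>0$. Let $X_i$ be the posterior mean of $y_i$, and let $\rho(\tau)=E\min_iX_i\le\mu$. The expected number of failures is
$$\Phi(\tau)=\mu T+(N-T)\rho(\tau).\tag{1.1}$$
An optimal strategy minimizes $\Phi$. With $\rho_k=E\min_iy_i$ (zero if $k=\infty$), the regret is
$$R(\tau)=\Phi(\tau)-N\rho_k=(\mu-\rho_k)T+(N-T)(\rho(\tau)-\rho_k).\tag{1.2}$$
Both terms on the right are nonnegative.

Let $\mathcal S_q$ be the class of strategies whose positive $K_i$ take at most $q$ values, and let $R_q$ be the least regret in this class. Thus $R_1$ is the regret of the best equal allocation, which may leave arms untested, and $R^*=R_\infty$ is the optimal regret. Finally, put
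$$L=(AN/\mu)^{1/(\beta+2)},\qquad M=L^\beta/A,\qquad\text{so that}\qquad \mu LM=N/L.\tag{1.3}$$
These will be the critical sample size and the critical number of arms.

Limits are taken as $N\to\infty$, possibly along a subsequence, and $k$ may depend on $N$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the prior and on $\lim k/M$, but not on $N$ or $q$. We write $a\asymp b$ for $ca\le b\le Ca$.

## 2. ONE-ARMED BANDIT CASE

Let one arm, with failure probability $y$, compete with a treatment whose failure probability $z$ is known. Later, $z$ will be the smallest posterior mean among the other arms. Let $F_n$ be the number of failures in the first $n$ observations. The posterior mean of $y$ is
$$Y_n=m_{n,F_n},\qquad\text{where}\qquad m_{n,j}=\frac{\beta+j}{s+n}.$$
Define
$$w_j=\frac{\Gamma(\beta+j)}{\Gamma(\beta)\,j!},\qquad W(u)=\sum_{j\ge0:\ \beta+j\le u}w_j.$$
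Then $W(u)=0$ for $u<\beta$, $W(u)\asymp u^\beta$ for $u\ge\beta$, and $W(u)\sim u^\beta/\Gamma(\beta+1)$ as $u\to\infty$. For $0\le j\le n$,
$$p_n(j):=P(F_n=j)=Aw_j\frac{n!\,\Gamma(\alpha+n-j)}{(n-j)!\,\Gamma(s+n)}\asymp\frac{(j+1)^{\beta-1}(n-j+1)^{\alpha-1}}{(n+1)^{s-1}}.\tag{2.1}$$
In particular $p_n(j)\sim Aw_jn^{-\beta}$ when $j=o(n)$, and so
$$P(Y_n\le z)=(1+o(1))An^{-\beta}W((s+n)z)\qquad\text{as } n\to\infty,\ z\to0.\tag{2.2}$$

Let $\phi_n(z)=E(z-Y_n)^+$ and $\phi_\infty(z)=E(z-y)^+$, so that $E(Y_n\wedge z)=z-\phi_n(z)$. Since $Y_n$ is a martingale converging to $y$,
$$\phi_n(z)\uparrow\phi_\infty(z)\le Cz^{\beta+1}.\tag{2.3}$$

**Lemma 1.** For all $n\ge0$, we have $P(Y_n\le z)\le Cz^\beta$ if $z>0$, and $P(Y_n\le z)\ge cz^\beta$ if $m_{n,0}\le z\le1$.

Proof: The first bound follows from $P(Y_n\le z)\le\phi_n(2z)/z$ and (2.3). For the second, let $l\le n$ be the largest index with $m_{n,l}\le z$. Then $l+1\ge cz(n+1)$, and we sum (2.1) over $j\le l/2$. □

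The value of one more observation is $\Delta_n=\phi_{n+1}-\phi_n$. The loss from not knowing $y$ is $\psi_n=\phi_\infty-\phi_n=\sum_{l\ge n}\Delta_l$.

Given $F_n=j$, the next posterior mean is $m_{n+1,j+1}$ with probability $m_{n,j}$, and is $m_{n+1,j}$ otherwise. The observation matters only if $z$ lies between these two values. Hence, for $m_{n+1,j}\le z\le m_{n+1,j+1}$ and $0\le j\le n$,
$$\Delta_n(z)=p_n(j)\min\{(1-m_{n,j})(z-m_{n+1,j}),\ m_{n,j}(m_{n+1,j+1}-z)\},\tag{2.4}$$
and $\Delta_n(z)=0$ outside these intervals.

The graph of $\Delta_n$ is thus a row of triangles. It vanishes at every possible value of $Y_{n+1}$, which is the identity behind Theorem 1 of Yue (1). The $j$-th triangle has its peak at $m_{n,j}$, and by (2.1) its height is
$$\frac{p_n(j)\,m_{n,j}(1-m_{n,j})}{s+n+1}\asymp\frac{m_{n,j}^\beta(1-m_{n,j})^\alpha}{(n+1)^2}.\tag{2.5}$$

Parts (b) and (c) of the next lemma say that the value of an observation can fall only slowly with $n$, while it jumps up after a tie.

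**Lemma 2.** Let $n\ge1$ and $0<z<1$.

(a) $\Delta_{n-1}(z)\le Cz^\beta/n^2$ and $\psi_n(z)\le Cz^\beta/n$.

(b) $\Delta_n(z)\ge\Delta_{n-1}(z)-Cz^{\beta+1}/n^2$.

(c) If $j<n$ and $m_{n,j}\le z\le m_{n-1,j}\le1/4$, then $\Delta_n(z)\ge cz^\beta/n^2$.

Proof: Part (a) follows from (2.5), since $z\ge cm_{n,j}$ on the base of the $j$-th triangle. For (c), note that
$$m_{n+1,j+1}-m_{n-1,j}=\frac{1-2m_{n-1,j}}{s+n+1}.$$
By (2.4), $\Delta_n(z)$ is therefore at least half of the height (2.5).

Part (b) follows from (a) if $z>1/2$, and is trivial if $\Delta_{n-1}(z)=0$. So assume that $z\le1/2$ and $m_{n,j}\le z<m_{n,j+1}$, with $0\le j<n$. For every $l$ we have $\phi_l(z)\ge E[z-y;\,F_l\le j]$, with equality when $l=n$. Given $y$ and $F_{n-1}$, the variable
$$1\{F_{n+1}\le j\}-2\cdot1\{F_n\le j\}+1\{F_{n-1}\le j\}$$
has mean $y^2$ if $F_{n-1}=j$, mean $-y^2$ if $F_{n-1}=j-1$, and mean zero otherwise. Therefore $\Delta_n(z)-\Delta_{n-1}(z)\ge d_j-d_{j-1}$, where $d_{-1}=0$ and
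$$d_i=E[(z-y)y^2;\,F_{n-1}=i]=p_{n-1}(i)\,m_{n-1,i}\,m_{n,i+1}\,(z-m_{n+1,i+2}).$$
For $i=j-1$ and $i=j$, we have $m_{n,i+1}\le Cz$ and $|z-m_{n+1,i+2}|\le C/n$. Also $n-i\asymp n$ because $z\le1/2$, so (2.1) gives $p_{n-1}(i)m_{n-1,i}\le Cz^\beta/n$. Hence $|d_i|\le Cz^{\beta+1}/n^2$. □

When many failures are expected, the usual normal approximation applies. We need it also for small $z$. Let $v(z)=z(1-z)f(z)/2$.

**Lemma 3.** If $nz\to\infty$ and $z\le1-\delta$ for a fixed $\delta>0$, then $\psi_n(z)\sim v(z)/n$.

Proof: We have $\psi_n(z)=\int|y-z|\,\varepsilon(y)f(y)\,dy$, where $\varepsilon(y)$ equals $P(Y_n\le z\mid y)$ for $y>z$ and $P(Y_n>z\mid y)$ for $y\le z$. The event $Y_n\le z$ is the event $F_n\le nz+sz-\beta$.

Substitute $y=z+\sigma u$, with $\sigma^2=z(1-z)/n$. For fixed $u$, we have $f(y)/f(z)\to1$ and $\varepsilon(y)\to P(\xi>|u|)$, where $\xi$ is standard normal. Since $\int|u|P(\xi>|u|)\,du=1/2$, it remains to justify passing to the limit under the integral.

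Bernstein's inequality gives $\varepsilon(y)\le C\exp\{-cn(y-z)^2/(y\vee z)\}$. Let the constants now depend on $\delta$. For $|y-z|\le\delta z/2$, we have $f(y)\le Cf(z)$ and $\varepsilon(y)\le Ce^{-cu^2}$, so dominated convergence applies. For the other $y$, we have $|y-z|\varepsilon(y)\le Cn^{-1}e^{-cny-cnz}$. These contribute at most $Cn^{-\beta-1}e^{-cnz}=o(z^\beta/n)$. □

## 3. FEW-ARMED BANDIT CASE

We begin with a tail bound that holds for any strategy and any number of arms.

**Lemma 4.** Suppose that $\rho(\tau)\le Bh$, where $B$ is fixed and $h$ is small enough. Then at least $ch^{-\beta}$ arms are sampled. If $Z$ is the minimum of the $X_i$ after at most two given arms are deleted, then $P(Z>xh)\le Ce^{-cx^\beta}$ for all $x>0$. The constants may depend on $B$.

Proof: Markov's inequality gives $\sum_iP(X_i\le2Bh)\ge1/2$. By Lemma 1 each term is at most $Ch^\beta$. So at least $ch^{-\beta}$ arms have $m_{K_i,0}\le2Bh<\mu$, and these arms are sampled. For $2B\le x\le1/h$, each of them has $P(X_i\le xh)\ge c(xh)^\beta$, and independence gives the bound. It is trivial for other $x$. □

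Put $a_k=Ev(y_2\wedge\cdots\wedge y_k)$ and $b_k=\mu-\rho_k$. For $k=2$, the following theorem gives the known square-root rule (Cheng, Su and Berry (3)). The new point is the range of $k$, which Section 4 shows to be the largest possible.

**Theorem 1.** If $k/M\to0$, then
$$R^*\sim R_1\sim2k\sqrt{Na_kb_k}.$$
Moreover, with $h=k^{-1/\beta}$, optimal strategies satisfy $T=o(N)$, $\rho(\tau)\le Ch$ and $h\min_iK_i\to\infty$.

Proof: Passing to subsequences, we may assume that $k$ is constant or tends to infinity. The hypothesis says that $Nh^{\beta+2}\to\infty$. Note that $b_k\asymp1$ and $\rho_k\le Ch$.

First, consider any strategies with $h\min K_i\to\infty$. Replacing the $y_i$ by the $X_i$ one at a time gives
$$\rho(\tau)-\rho_k=\sum_{i=1}^kE\psi_{K_i}(Z_i),\qquad Z_i=\min(X_1,\ldots,X_{i-1},y_{i+1},\ldots,y_k).$$
For any choice of $i=i_N$, the variables $Z_i/h$ and $Z_1/h$ have the same limit law. For constant $k$ this holds because $Y_n\to y$. For $k\to\infty$, (2.2) shows that both survival functions tend to $\exp\{-Ax^\beta/\Gamma(\beta+1)\}$.

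By Lemma 3, $kK_i\psi_{K_i}(Z_i)$ and $kv(Z_1)$ then converge in law to the same positive variable. They are at most $C(Z_i/h)^\beta$ and $C(Z_1/h)^\beta$. They are uniformly integrable, since Lemma 1 gives $P(Z_i>xh)\le e^{-cx^\beta}$ for $x\ge1$. Hence
$$a_k\asymp1/k,\qquad\rho(\tau)-\rho_k\sim a_k\sum_i1/K_i.\tag{3.1}$$

In particular, (3.1) applies when every $K_i$ equals $\lceil\sqrt{Na_k/b_k}\,\rceil$. By (1.2), the regret of this strategy is asymptotic to $2k\sqrt{Na_kb_k}\asymp\sqrt{kN}=o(Nh)$. An optimal strategy therefore has $T=o(N)$ and $\rho(\tau)\le Ch$.

Next, suppose that optimal strategies have $hK_1\le B$ along a subsequence. Let $Z=\min_{i\ge2}X_i$ and
$$\mathcal I=[\delta h,\ \min(h/\delta,1-\delta)].$$
For a small fixed $\delta$, the probability that $Z\in\mathcal I$ stays away from zero. Indeed, $P(Z<\delta h)\le C\delta^\beta$ by Lemma 1. The upper end is handled by Lemma 4 if $k\to\infty$, and by $EZ\le\mu<1$ if $k$ is constant.

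By Lemma 3 there is $B_1\ge B$ such that $\psi_n\asymp h^\beta/n$ on $\mathcal I$ whenever $nh\ge B_1$. Take $n=\lceil B_2/h\rceil$, with $B_2$ a large multiple of $B_1$. Since $\psi_l$ decreases in $l$, the difference $\psi_{K_1}-\psi_n$ is at least $ch^{\beta+1}$ on $\mathcal I$ and is nonnegative elsewhere. Raising $K_1$ to $n$ is feasible, and it changes $\Phi$ by at most $C/h-cNh^{\beta+1}<0$. This is a contradiction.

Thus (3.1) applies to optimal strategies, and
$$R^*\sim\sum_i(b_kK_i+Na_k/K_i)\ge2k\sqrt{Na_kb_k}.\qquad\square$$

## 4. MANY-ARMED BANDIT CASE

Throughout this section, $k/M\to\kappa\in(0,\infty]$. This includes $k=\infty$. The winning arm will now have only a few failures in the first stage, so under equal allocation a tie for first place is no longer rare. We first locate the optimal sample sizes.

**Lemma 5.** There are constants $0<t_0<t_1$ with the following property. For large $N$ and all $1\le q\le\infty$, a strategy that is optimal in $\mathcal S_q$ has $\rho(\tau)\le C/L$, samples between $cM$ and $CM$ arms, and has all its positive $K_i$ in $[t_0L,t_1L]$.

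Proof: Give $\lceil L\rceil$ observations to each of $\lfloor cM\rfloor\le k$ arms. By Lemma 1, this strategy has $P(L\min X_i>x)\le e^{-cx^\beta}$ for $x\ge C$. By (1.3), it has $\Phi\le CN/L$. Since $\Phi\ge\max(\mu T,N\rho)$ for every strategy, an optimal member of $\mathcal S_q$ has $T\le CLM$ and $\rho\le C/L$. So Lemma 4 applies with $h=1/L$.

Let $K_i>0$ and $Z=\min_{l\ne i}X_l$. Setting $K_i$ to zero keeps the strategy in $\mathcal S_q$, and it changes $\rho$ to some $\rho'\le EZ\le C/L$. Also $EZ-\rho=E\phi_{K_i}(Z)$. Optimality and (2.3) give
$$K_i(\mu-\rho')\le(N-T)(\rho'-\rho)\le NE\phi_{K_i}(Z)\le CN\,E[Z^{\beta+1};\,Z>m_{K_i,0}].$$
The indicator of the last event is at most $\min(1,CK_i^2Z^2)$. By Lemma 4 and $N\asymp L^{\beta+2}$,
$$K_i\le C\min(L,\ K_i^2/L).$$
Hence $K_i\asymp L$. The bounds on the number of sampled arms follow from Lemma 4 and from $T\le CLM$. □

As in the approximate theory of optimal design (Kiefer (10)), we describe a strategy by a measure,
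$$\nu_\tau=\frac1M\sum_{i:\,K_i>0}\delta_{K_i/L}.$$
Call a measure $\nu$ on $(0,\infty)$ *feasible* if its total mass is at most $\kappa$. Define
$$H_\nu(x)=\int t^{-\beta}W(tx)\,\nu(dt),\qquad J(\nu)=\int t\,\nu(dt)+\int_0^\infty e^{-H_\nu(x)}\,dx.\tag{4.1}$$
The two terms of $J$ will represent the failures in the two stages. Although $\Phi$ is not convex in the $K_i$, the functional $J$ is convex in $\nu$.

Let $J_q$ be the infimum of $J$ over feasible measures with at most $q$ support points, with no restriction on the support when $q=\infty$. Put
$$\gamma_\kappa=\int_0^\infty\exp\{-\kappa x^\beta/\Gamma(\beta+1)\}\,dx,\qquad\gamma_\infty=0.$$

**Theorem 2.** For each $1\le q\le\infty$, we have $J_q>\gamma_\kappa$ and
$$R_q\sim(J_q-\gamma_\kappa)\,(\mu/A)^{1/(\beta+2)}\,N^{(\beta+1)/(\beta+2)}.$$
The infimum $J_q$ is attained by a finite nonzero measure on $[t_0,t_1]$. For $q=\infty$ the minimizer $\nu^*$ is unique, and $\nu_\tau\to\nu^*$ weakly along every sequence of optimal strategies.

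Proof: By (2.2), if $n/L\to t>0$ and $tx-\beta$ is not a nonnegative integer, then
$$M\,P(LY_n\le x)\to t^{-\beta}W(tx).\tag{4.2}$$
Suppose that $\nu_\tau\to\nu\ne0$ weakly, with all supports in one compact subinterval of $(0,\infty)$. For all but countably many $x$, the exceptional values of $t$ have $\nu$-measure zero. For these $x$ we get $\sum_iP(LX_i\le x)\to H_\nu(x)$, since unsampled arms contribute nothing once $L\mu>x$. The terms of this sum are uniformly small, so
$$P(L\min X_i>x)\to e^{-H_\nu(x)}.$$
By Lemma 1 the left side is at most $Ce^{-cx^\beta}$. Dominated convergence, (1.1) and (1.3) now give
$$(L/N)\,\Phi(\tau)\to J(\nu).\tag{4.3}$$

Every finite nonzero feasible measure with compact support is such a limit, by rounding the sample sizes and the numbers of arms. If it has at most $q$ support points, the strategies can be taken in $\mathcal S_q$. Any feasible $\nu$ with $J(\nu)<\infty$ can be restricted to $[\delta,1/\delta]$. By monotone and dominated convergence, the value of $J$ then tends to $J(\nu)$ as $\delta\to0$. It follows that
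$$\limsup\,(L/N)\min_{\mathcal S_q}\Phi\le J_q.$$

Conversely, take strategies that are optimal in $\mathcal S_q$. By Lemma 5, every subsequence of their measures has a weak limit point, which is finite, nonzero and supported in $[t_0,t_1]$. This limit is feasible and has at most $q$ support points. By (4.3) it attains $J_q$, and $(L/N)\min_{\mathcal S_q}\Phi\to J_q$.

The relation $P(y\le z)\sim Az^\beta/\Gamma(\beta+1)$ gives $L\rho_k\to\gamma_\kappa$. Hence $(L/N)R_q\to J_q-\gamma_\kappa$. The limit is positive because $R_q\ge(\mu-\rho_k)T\ge cLM$.

It remains to prove uniqueness. Let $\nu^*$ be a minimizer on $[t_0,t_1]$, and write $H^*=H_{\nu^*}$. For any feasible $\nu$ with $J(\nu)<\infty$,
$$J(\nu)-J_\infty\ge J(\nu)+J(\nu^*)-2J\Big(\frac{\nu+\nu^*}2\Big)=\int_0^\infty\big(e^{-H_\nu/2}-e^{-H^*/2}\big)^2dx.\tag{4.4}$$
So any minimizer $\nu$ has $H_\nu=H^*$ almost everywhere. With $Q_\nu(u)=\int_{t\ge1/u}t^{-\beta}\nu(dt)$, we can write
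$$H_\nu(\beta u)=Q_\nu(u)+\sum_{j\ge1}w_j\,Q_\nu\Big(\frac{\beta u}{\beta+j}\Big).\tag{4.5}$$
Since $H^*(\beta u)=0$ for $u<1/t_1$, both $Q_\nu$ and $Q_{\nu^*}$ vanish there. By (4.5) and induction on $l$, they agree for almost all $u<(1+1/\beta)^l/t_1$. Hence $\nu=\nu^*$. □

Equal allocation corresponds to a measure with one atom. The next theorem shows that $\nu^*$ has no atoms at all, and it measures the cost of using only a few sample sizes.

**Theorem 3.** The measure $\nu^*$ has a bounded density. For every finite $q\ge1$,
$$1+\frac c{q^2}\le\lim_{N\to\infty}\frac{R_q}{R^*}\le1+\frac C{q^2}.$$

Proof: Put $S=e^{-H^*}$, $\bar S(x)=\int_x^\infty S$, and
$$\Psi(u)=\sum_{j\ge0}w_j\,\bar S((\beta+j)u).$$
Each term is convex, since $S$ is nonincreasing. The sum is finite for $u>0$, since $S(x)\le Ce^{-cx^\beta}$. Therefore
$$D(t)=t-\int_0^\infty t^{-\beta}W(tx)S(x)\,dx=t-t^{-\beta}\Psi(1/t)$$
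is continuous.

For $t>0$ and a Borel set $B$, the measure $\nu^*+\epsilon(\nu^*(B)\delta_t-\nu^*|_B)$ is feasible when $0\le\epsilon\le1/2$. Its function $H$ is at least $H^*/2$, so we may differentiate $J$ under the integral at $\epsilon=0$. This gives $\nu^*(B)D(t)\ge\int_BD\,d\nu^*$. Hence $D$ attains its minimum $\lambda$ at every point of the support of $\nu^*$. Equivalently,
$$\Psi(u)\le\chi(u):=u^{-\beta-1}-\lambda u^{-\beta},$$
with equality when $1/u$ is in the support. At such a point the convex function $\Psi$ is touched from above by a smooth function. So $\Psi$ is differentiable there, and $\Psi'=\chi'$.

Let $u'\le u''$ be two such points, possibly equal. The slope of the term $j=0$ increases across $[u',u'']$ by no more than the slope of $\Psi$. Thus
$$\beta\,[S(\beta u'-)-S(\beta u'')]\le\chi'(u'')-\chi'(u')\le C(u''-u').$$
On the other hand, (4.5) gives
$$H^*(\beta u'')-H^*(\beta u'-)\ge t_1^{-\beta}\,\nu^*([1/u'',1/u']).$$
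Since $S$ is bounded away from zero on $[0,\beta/t_0]$, we conclude that $\nu^*([t',t''])\le C(t''-t')$ whenever $t'\le t''$ lie in the support. Any closed interval that meets the support can be shrunk to one of this form without losing mass. This proves the first assertion.

By Theorem 2, it remains to show that $J_q-J_\infty\asymp q^{-2}$.

For the lower bound, note that $Q_{\nu^*}$ is Lipschitz and that the sum (4.5) is locally finite. Hence $g=e^{-H^*/2}$ has a finite Lipschitz constant $\Lambda$ on $[0,\beta/t_0]$. It decreases on this interval by some $\omega>0$. Let $\nu$ attain $J_q$, with support in $[t_0,t_1]$. Then $[0,\beta/t_0]$ splits into at most $Cq$ intervals on which $H_\nu$ is constant. If $g$ decreases by $\omega_l$ on the $l$-th of them, then on that interval, for any constant $a$,
$$\int(g-a)^2\,dx\ge\frac1\Lambda\int(g-a)^2|g'|\,dx\ge\frac{\omega_l^3}{12\Lambda}.$$
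By (4.4) and convexity of the cube, $J_q-J_\infty\ge c\sum_l\omega_l^3\ge c\,\omega^3/q^2$.

For the upper bound, split $[t_0,t_1]$ into $q$ intervals of equal $\nu^*$-mass. Independently for each interval, move its mass to one point drawn from the normalized restriction of $\nu^*$. The resulting random measure $\nu$ is feasible, and
$$E\int t\,d\nu=\int t\,d\nu^*,\qquad EH_\nu(x)=H^*(x).$$
The function $t\mapsto t^{-\beta}W(tx)$ is a product of two monotone functions, and its total variation on $[t_0,t_1]$ is at most $Cx^\beta$. The squares of its oscillations on the $q$ intervals therefore sum to at most $Cx^{2\beta}$. So $\operatorname{Var}H_\nu(x)\le Cx^{2\beta}/q^2$. Both $H_\nu(x)$ and $H^*(x)$ are always at least $cx^\beta-C$. Taylor's formula gives
$$Ee^{-H_\nu(x)}\le e^{-H^*(x)}+Cq^{-2}x^{2\beta}e^{-cx^\beta}.$$
Integrating over $x$, we obtain $J_q\le EJ(\nu)\le J_\infty+C/q^2$. □

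If $k/M$ does not tend to zero, it tends to some $\kappa\in(0,\infty]$ along a subsequence. Theorems 1 and 3 therefore give the exact threshold for an arbitrary sequence $k=k_N$.

**Corollary.** For each fixed finite $q$, we have $R_q/R^*\to1$ if and only if $k=o(N^{\beta/(\beta+2)})$.

For example, take uniform priors and $k=\infty$. Then $L=M=(2N)^{1/3}$ and $W(u)=\lfloor u\rfloor$. Minimizing over single atoms gives
$$R_1\sim\frac32\Big(\min_{\eta>0}\frac{\eta}{(1-e^{-\eta})^2}\Big)^{1/3}N^{2/3}\approx2.024\,N^{2/3}.$$
Now give each integer sample size between $2L/3$ and $L$ to three arms. The limiting measure is $3\,dt$ on $[2/3,1]$, and $xH_\nu'(x)=3(\lfloor x\rfloor-\lfloor2x/3\rfloor)$. We integrate exactly up to $x=5$, and use $xH_\nu'(x)\ge6$ afterwards. This gives $J(\nu)<5/6+1.683$, so the regret is below $1.998\,N^{2/3}$ for large $N$.

The gain in this example is modest. It becomes large when the prior puts much of its weight on very good arms.

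**Theorem 4.** Let $\kappa=\infty$. As $\beta\to0$, we have $J_\infty\sim4\sqrt\beta$ and $J_1\to2/\sqrt e$. Hence, for any $\alpha$,
$$\lim_{N\to\infty}\frac{R_1}{R^*}\sim\frac1{2\sqrt{e\beta}}\qquad(\beta\to0).$$

Proof: Let $\beta\le1$. For $\nu(dt)=2t^{\beta-1}dt$ on $(0,\sqrt\beta]$, the term $j=0$ of $W$ alone gives $H_\nu(x)\ge2\log^+(x/\sqrt\beta)$. Each term of $J(\nu)$ is then at most $2\sqrt\beta$, so $J_\infty\le4\sqrt\beta$.

For the lower bound, let $\zeta=\sum_jw_j(\beta+j)^{-\beta-1}$. Since $w_j\le e\beta j^{\beta-1}$ for $j\ge1$, we have $\zeta\sim1/\beta$. Fubini's theorem gives
$$(\beta+1)\int_0^\infty H_\nu(x)\,x^{-\beta-2}\,dx=\zeta\int t\,d\nu.$$
With $x_0=((\beta+1)/\zeta)^{1/(\beta+2)}\sim\sqrt\beta$, it follows that
$$J(\nu)=\int_0^\infty\big[e^{-H_\nu(x)}+(x_0/x)^{\beta+2}H_\nu(x)\big]\,dx.$$
We minimize the integrand separately at each $x$, as in the search problem of Koopman (11). The minimum over $H\ge0$ is at $H=(\beta+2)\log^+(x/x_0)$. This gives $J_\infty\ge x_0(\beta+2)^2/(\beta+1)^2\sim4\sqrt\beta$.

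For one atom $\nu=\eta t^\beta\delta_t$, we have
$$J(\nu)=\eta t^{\beta+1}+I(\eta)/t,\qquad I(\eta)=\int_0^\infty e^{-\eta W(u)}du.$$
The minimum over $t$ is $(\eta I(\eta)^{\beta+1})^{1/(\beta+2)}$ times a factor that depends only on $\beta$ and tends to $2$. So we must show that $\inf_\eta\eta I(\eta)^{\beta+1}\to1/e$.

On $[\beta+j,\beta+j+1)$ we have $W(u)=\prod_{i=1}^j(1+\beta/i)$, and so $(j+1)^\beta\le W(u)\le(eu/\beta)^\beta$. With $I_0(\eta)=\int_0^\infty e^{-\eta u^\beta}du=\Gamma(1+1/\beta)\,\eta^{-1/\beta}$, this yields
$$\max\{\beta,\ (\beta/e)I_0(\eta)\}\le I(\eta)\le\beta+I_0(\eta).$$
The left inequality and Stirling's formula give
$$\eta I(\eta)^{\beta+1}\ge\beta\,(\beta/e)^\beta\,\Gamma(1+1/\beta)^\beta\to1/e.$$
If $\eta$ is chosen so that $I_0(\eta)=\beta^2$, then $\eta\sim1/(e\beta)$ and $I(\eta)^{\beta+1}\sim\beta$. So the value $1/e$ is attained in the limit. □

The beta form of the prior is not essential in this section.

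**Theorem 5.** Theorems 2, 3 and 4 hold for any common prior such that
$$P(y\le z)\sim Az^\beta/\Gamma(\beta+1)\qquad(z\to0)$$
for some $A,\beta>0$. Here $\mu=Ey$, and $L$ and $M$ are defined by (1.3).

Proof: Let $m_{n,j}=E(y\mid F_n=j)$, which increases in $j$. Apart from the assumed tail relation, the proofs of Lemmas 4 and 5 and of Theorems 2 to 4 use the prior only through (2.3), (4.2), Lemma 1 and the relation $m_{n,0}\asymp1/(n+1)$.

The bound (2.3) and the first half of Lemma 1 are proved as before. For fixed $j$, integration by parts against the distribution function of $y$ gives
$$E[y^j(1-y)^{n-j}]\sim A\,\Gamma(\beta+j)\,n^{-\beta-j}/\Gamma(\beta).$$
Thus $p_n(j)\sim Aw_jn^{-\beta}$ and $nm_{n,j}\to\beta+j$. This yields (4.2) and the order of $m_{n,0}$.

For the second half of Lemma 1, apply Markov's inequality to $F_n$ when $y\le z/4$, and Chernoff's inequality when $y>z$. We get
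$$zP(Y_n\le z)\ge\phi_n(z)\ge E[z-y;\,F_n\le nz/2]\ge\tfrac38\,zP(y\le z/4)-E[ye^{-ny/8}].$$
The right side is at least $cz^{\beta+1}-Cn^{-\beta-1}$, which suffices when $nz$ exceeds a large constant. Otherwise, for $z\ge m_{n,0}$, we have $P(Y_n\le z)\ge p_n(0)\ge cz^\beta$. □

## 5. PEARSON'S CONJECTURE FOR MANY ARMS

We return to beta priors. With more than two arms, the strongest reading of Pearson's conjecture is that no two sampled arms should have the same sample size. A limit theorem cannot decide this. Instead we move a single patient from one arm to another, and compare the gain from breaking ties with the loss allowed by Lemma 2(b).

**Theorem 6.** There is a constant $C$, depending only on $\alpha$ and $\beta$, such that for all $k\ge C$ and $N\ge C$, an optimal strategy gives the same positive sample size to at most
$$1+C\min(k,M)^{1-1/\beta}$$
arms. In particular, if $\beta<1$ and $k$ and $N$ are large enough, then all positive $K_i$ in an optimal strategy are different.

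Proof: Put $h=\min(k,M)^{-1/\beta}$. Suppose that an optimal strategy has $K_1=\cdots=K_r=n>0$, with $r\ge2$. It suffices to prove $r-1=O(h^{1-\beta})$ along every sequence with $k,N\to\infty$ and $k/M\to\kappa\in[0,\infty]$, since any sequence of counterexamples has a subsequence of this kind.

We use Theorem 1 if $\kappa=0$, and Lemma 5 if $\kappa>0$. In both cases $T<N$, $\rho(\tau)\le Ch$, $n\ge c/h$, and at most $Ch^{-\beta}$ arms are sampled.

Let $Z=\min_{i\ge3}X_i$. Let $Y_{n-1}$ and $Y_n$ be the last two posterior means of arm 2, and put
$$V=Z\wedge Y_n,\qquad V'=Z\wedge Y_{n-1}.$$
Removing one observation from arm 2 raises $\rho$ by $E\Delta_{n-1}(Z\wedge X_1)=E\Delta_{n-1}(V)$. Adding one to arm 1 then lowers $\rho$ by $E\Delta_n(V')$. Since $T$ is unchanged, optimality gives
$$EG\le0,\qquad\text{where}\qquad G=\Delta_n(V')-\Delta_{n-1}(V).\tag{5.1}$$

We always have $\Delta_{n-1}(V)\le\Delta_{n-1}(V')$. This is trivial if $V=V'$. If $V=Y_n$, the left side is zero by (2.4). The only other possibility is $Y_{n-1}<Z<Y_n$, and then $V$ lies under the triangle of $\Delta_{n-1}$ whose peak is at $V'$. Since $V'\le Z$, Lemma 2(b) now gives
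$$G\ge-CZ^{\beta+1}/n^2.\tag{5.2}$$

By Lemma 1 and $n\ge c/h$, there are constants $0<x_1<x_2$ with $P(x_1h<Y_n\le x_2h)\ge ch^\beta$. For $2\le l\le r$, let $\Omega_l$ be the event that

- $x_1h<X_l\le x_2h$;
- $X_i>x_2h$ for all $i\notin\{1,l\}$;
- the last observation on arm 2 is a success.

These events are disjoint. The second condition has probability at least $(1-Ch^\beta)^{Ch^{-\beta}}\ge c$. Given the first two conditions, the third has probability tending to $1-\mu$ if $l>2$. If $l=2$, its probability given $F_n=j$ is $1-j/n$, which tends to $1$. Hence $P(\Omega_l)\ge ch^\beta$.

On $\Omega_l$ we have $V=X_l=m_{n,j}$ for some $j$, so $\Delta_{n-1}(V)=0$. If $l>2$, then $V'=V$. If $l=2$, then $V'=Z\wedge m_{n-1,j}$. In both cases $m_{n,j}\le V'\le m_{n-1,j}\le1/4$ when $h$ is small, and Lemma 2(c) gives $G\ge ch^\beta/n^2$.

Outside these events we use (5.2), and Lemma 4 gives $EZ^{\beta+1}\le Ch^{\beta+1}$. By (5.1),
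$$0\ge n^2EG\ge c(r-1)h^{2\beta}-Ch^{\beta+1}.$$
Therefore $r-1\le Ch^{1-\beta}$. □

The bound has the right order when $\beta\ge1$ and $\kappa>0$. In that case Lemma 5 shows that at least $cM$ arms share at most $t_1L$ sample sizes, so some size is used at least $cM^{1-1/\beta}$ times. Thus, for infinitely many arms and large $N$, the pairwise conjecture is true when $\beta<1$, which includes the Jeffreys prior, and false when $\beta>1$.

## 6. DISCUSSION

With two arms, ties cost one observation. We have shown that they enter the leading term of the regret exactly when the number of arms reaches the order $N^{\beta/(\beta+2)}$. From then on, identical arms should receive a whole range of sample sizes, and the search over integer strategies can be replaced, to first order, by minimizing the convex functional (4.1). When $\kappa=\infty$, this functional depends on the prior only through $\beta$.

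Some questions remain. We have no closed form for $\nu^*$, even for uniform priors, and we have not proved that its support is an interval. For $\beta=1$, Theorem 6 bounds the number of arms with a common sample size by a constant, but it does not identify that constant. Finally, all our arms have the same prior. With several classes of arms, some better known than others as in Yue (1), we expect a similar convex problem with one measure for each class.

## BIBLIOGRAPHY

(1) Yue, J. C. A Note on Optimal Strategies of a Generalized Two-stage Bandit Problem. Department of Statistics, National Chengchi University, Taipei.

(2) Pearson, L. M. Treatment Allocation for Clinical Trials in Stages. Ph.D. Thesis, University of Minnesota, **1980**.

(3) Cheng, Y.; Su, F.; Berry, D. A. Choosing Sample Size for a Clinical Trial Using Decision Analysis. Biometrika, **2003**, *90(4)*, 923-936.

(4) Stallard, N.; Miller, F.; Day, S.; Hee, S. W.; Madan, J.; Zohar, S.; Posch, M. Determination of the Optimal Sample Size for a Clinical Trial Accounting for the Population Size. Biometrical Journal, **2017**, *59(4)*, 609-625.

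(5) Berry, D. A.; Chen, R. W.; Zame, A.; Heath, D. C.; Shepp, L. A. Bandit Problems with Infinitely Many Arms. The Annals of Statistics, **1997**, *25(5)*, 2103-2116.

(6) Bonald, T.; Proutière, A. Two-target Algorithms for Infinite-armed Bandits with Bernoulli Rewards. Advances in Neural Information Processing Systems, **2013**, *26*.

(7) Carpentier, A.; Valko, M. Simple Regret for Infinitely Many Armed Bandits. International Conference on Machine Learning, **2015**; arXiv:1505.04627.

(8) Bayati, M.; Hamidi, N.; Johari, R.; Khosravi, K. The Unreasonable Effectiveness of Greedy Algorithms in Multi-armed Bandit with Many Arms. **2020**, arXiv:2002.10121.

(9) Frazier, P. I.; Powell, W. B. Paradoxes in Learning and the Marginal Value of Information. Decision Analysis, **2010**, *7(4)*, 378-403.

(10) Kiefer, J. General Equivalence Theory for Optimum Designs (Approximate Theory). The Annals of Statistics, **1974**, *2(5)*, 849-879.

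(11) Koopman, B. O. The Theory of Search III. The Optimum Distribution of Searching Effort. Operations Research, **1957**, *5(5)*, 613-626.
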